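# On fractional charge in the Calogero–Sutherland gas

Claude

*Autonomous unpublished manuscript*

**Abstract.** We perturb the ground state of the $N$-particle Calogero–Sutherland model locally and count particles at a time $t$ with $1\ll t\ll N$. For every coupling $\beta>0$, on the length scale $t$ and away from the two sound fronts, the excess density consists of ballistic point charges $+1$ and $-1/\beta$, plus independent Gaussian noise. A logarithmic time average removes the noise, so the fractional charge is a sharp observable. For rational $\beta$, the terms of Okounkov's formula for the $n$-point correlations of the log-gas give the joint law of the charges produced by removing $n$ particles.

&nbsp;

Fix $\beta>0$ and put $N$ particles $x_j\in(-\pi N,\pi N]$ on a circle of length $2\pi N$. Set $z_j=e^{ix_j/N}$ and $\partial_j=\partial/\partial x_j$. Let $\mathbb E$ be the expectation for the log-gas with density proportional to $\prod_{j<l}|z_j-z_l|^{2\beta}$, and let $\mathcal H$ be the space of symmetric functions in the corresponding $L^2$. Scalar products are linear in the second argument.

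Conjugate the Calogero–Sutherland Hamiltonian [Su]
$$
-\frac12\sum_j\partial_j^2+\sum_{j<l}\frac{\beta(\beta-1)}{N^2|z_j-z_l|^2}
$$
by its ground state and subtract the ground state energy. The result is $H=\frac12\sum\partial_j^*\partial_j$, which we close from the symmetric Laurent polynomials. Its eigenfunctions are the Jack polynomials $P_\lambda(z)$, indexed by integers $\lambda_1\ge\dots\ge\lambda_N$. The eigenvalues are $\frac12\sum_j\big(k_j(\lambda)^2-k_j(0)^2\big)$, where
$$
k_j(\lambda)=\frac{\lambda_j}N+c-\frac{\beta(j-\frac12)}N,\qquad c=\frac\beta2 .
$$
The number $c$ is the speed of sound.

These states are usually described by *quasi-particles*, the $k_j$ outside $[-c,c]$, and *quasi-holes*, the steps of $\lambda$ [H, Ha]. Counting states assigns to a quasi-hole the charge $-1/\beta$. Okounkov [O] found that for $\beta=p/q$ the $n$-point correlations of the log-gas are a sum over sectors with $lp$ quasi-holes and $lq-n$ quasi-particles. We ask whether these labels of eigenstates are objects that one can find in space by counting the original particles.

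For a real $f\in C_c^\infty(\mathbb R)$ define
$$
Q_t(f)=e^{itH}\Big(\sum_j f(x_j/t)-\frac t{2\pi}\int f\Big)e^{-itH},
\qquad
\overline Q_t(f)=\frac1{\log t}\int_1^tQ_s(f)\,\frac{ds}s . \tag{1.1}
$$
Thus $Q_t(f)$ is the excess number of particles at time $t$ in the window of velocities $f$.

Put $X_j=-iN(z_j-1)$, which is a periodic version of $x_j$, and let $a,b\in\mathbb R$. We call a sequence $\Psi=\Psi_N\in\mathcal H$ *localized of type $(a,b)$* if for every $\varepsilon>0$ there is a sequence $\Phi$ in the form domain of $H$ with $\limsup\|\Psi-\Phi\|\le\varepsilon$ and
$$
\sup_N\Big(\|\Phi\|^2+\sum_j\|\partial_j\Phi\|^2+\sum_j\|(X_j\partial_j-az_j-b)\Phi\|^2\Big)<\infty . \tag{1.2}
$$
Every local perturbation $F\big(\sum\varphi_1(x_j),\dots,\sum\varphi_d(x_j)\big)$, with $F\in C^1_b$ and $\varphi_1,\dots,\varphi_d\in C_c^\infty$, has type $(0,0)$. Removing $n$ particles near the origin gives $a+b=n\beta$ (Lemma 6.1).

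Let $C(f)$ be the operator that multiplies $P_\lambda$ by
$$
\sum_j\big(f(k_j(\lambda))-f(k_j(0))\big)-\frac{af(c)+bf(-c)}\beta , \tag{1.3}
$$
and set
$$
\sigma^2(f)=\frac1{4\pi^2\beta}\int|u|\,|\hat f(u)|^2du,\qquad \hat f(u)=\int f(v)e^{-iuv}dv .
$$
Our **main result** is the following.

**Theorem 1.** *Let $\beta>0$, let $\Psi$ be localized of type $(a,b)$, and let $f\in C_c^\infty(\mathbb R)$ be real. Suppose that $N\to\infty$, $t=t_N\to\infty$ and $t/N\to0$. Then*
$$
\langle\Psi,e^{iQ_t(f)}\Psi\rangle-e^{-\sigma^2(f)/2}\,\langle\Psi,e^{iC(f)}\Psi\rangle\to0, \tag{1.4}
$$
$$
\big\|\big(e^{i\overline Q_t(f)}-e^{iC(f)}\big)\Psi\big\|\to0 . \tag{1.5}
$$
*If $f$ vanishes near $\pm c$, both statements remain true with the eigenvalue (1.3) replaced by*
$$
\sum_{|k_j(\lambda)|>c}f(k_j(\lambda))-\frac1\beta\sum_{j=1}^{N-1}(\lambda_j-\lambda_{j+1})\,f\Big(c-\frac{\beta j}N\Big). \tag{1.6}
$$

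At bounded energy, (1.6) has boundedly many nonzero terms. So the counter sees charges $+1$ moving faster than sound and charges $-1/\beta$ moving slower than sound. A single measurement adds independent Gaussian noise. By (1.5), the averaged counter returns the values (1.6) themselves. The fraction $1/\beta$ is therefore an outcome of measurement, and not a mean of integer outcomes. This holds for irrational $\beta$ as well.

Now fix $y_1,\dots,y_n\in\mathbb R$, put $\zeta_m=e^{iy_m/N}$, and consider the state
$$
\Psi=N^{-\beta n^2/2}\prod_{m\le n}\prod_{j\le N}(1-\bar\zeta_mz_j)^\beta . \tag{1.7}
$$
It is obtained by removing $n$ particles from the ground state of $N+n$ particles, with the choice of phases used in [O].

**Theorem 2.** *Let $\beta=p/q$ in lowest terms, let $n\ge1$, and let $t$ and $f$ be as in Theorem 1. In the state (1.7), normalized, $\overline Q_t(f)$ converges in law to*
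$$
\sum_{j=1}^{s}f(c+\xi_j)-\frac qp\sum_{i=1}^{r}f(c-\beta\alpha_i),\qquad r=lp,\quad s=lq-n . \tag{1.8}
$$
*Here $\lceil n/q\rceil\le l\le n$, $\alpha\in[0,1]^r$ and $\xi\in[0,\infty)^s$ are random, with joint density proportional to*
$$
\frac{C_l}{r!\,s!}\,
\frac{|V(\alpha)|^{2/\beta}\,|V(\xi)|^{2\beta}}{\prod_{i,j}(\alpha_i+\xi_j/\beta)^2}
\prod_i\big(\alpha_i(1-\alpha_i)\big)^{\frac1\beta-1}
\prod_j\Big(\xi_j\big(1+\tfrac{\xi_j}\beta\big)\Big)^{\beta-1}
\big|\widetilde F_l(\alpha|\xi;iy)\big|^2 . \tag{1.9}
$$
*In this formula $V$ is the Vandermonde product, $\widetilde F_l$ is the renormalized Bessel function (6.3), and $C_l$ is the constant (6.4). The observable $Q_t(f)$ converges in law to (1.8) plus an independent centered Gaussian variable of variance $\sigma^2(f)$.*

The density (1.9) is the integrand of formula (1.2) in [O]. After normalization, the $l$-th integral of that formula is the probability of detecting $lp$ quasi-holes. For $\beta=3$, one missing particle turns into three charges $-1/3$. For $\beta=1/2$, two missing particles turn either into one charge $-2$, or into two such charges and two charges $+1$.

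The theorems locate the charges on the scale $t$ only, and they give no rate of convergence.

The proof goes as follows. Section 2 shows that a tagged particle moves ballistically, with a Cherednik operator as its velocity. Section 3 derives an exact wave equation for the density, whose source is the energy density of the excitations. Section 4 finds the limit of each term in its solution, and Section 5 deduces Theorem 1. Section 6 proves Theorem 2, and supplies the uniform estimates needed to pass from the sums of [O] to integrals.

Quasi-holes enter the exact correlation functions of Ha [Ha] and of Lesage, Pasquier and Serban [LPS]. Static correlations for all $\beta$ were recently obtained in [QV, AN]. Sharpness of fractional charge was studied in [KiS, RB] for gapped fermions in a soliton background, and in [LHH] for the linear Luttinger model. We know of no earlier proof for the time evolution of a non-relativistic interacting gas at positive density.

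Several of our tools have known origins. The tagged particle operator and the identity (2.5) are versions of those in [NS]. Formula (2.4) is a quantum form of the projection method [OP]; compare [G]. The chiral fields of Section 3 are close to those of [AW]. Lemma 3.2 adapts the loop equation estimate of [BMP], and Section 5.2 uses Stein's method as in [LLW]. Defining particles by late-time counters goes back to [AH].

## 2. Cherednik operators and quasi-momenta

### 2.1. Some notation

We assume throughout that $N$ is large. Constants in $\lesssim$ and $O(\cdot)$ may depend on $\beta,a,b,f$, on the bound in (1.2), and on energy cutoffs. They do not depend on $N$ or $t$.

Let $1_E$ be the spectral projection of $H$ onto $[0,E]$. Vectors in its range are said to have *energy at most $E$*; they are Laurent polynomials. The momentum is $\mathcal P=-i\sum\partial_j$. Summation by parts shows that $2H$ has the eigenvalue
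$$
\sum_j\frac{\lambda_j^2}{N^2}+\beta\sum_{j<N}(\lambda_j-\lambda_{j+1})\frac{j(N-j)}{N^2}. \tag{2.1}
$$
In particular, $|k_j|\le c+\sqrt{2E}$ at energy at most $E$.

### 2.2. Cherednik operators

Let $s_{jl}$ exchange $z_j$ and $z_l$, and write $s_j=s_{j,j+1}$. Define
$$
K_j=-i\partial_j+k_j(0)+\frac\beta N\Big(\sum_{l<j}\frac{z_j}{z_j-z_l}(1-s_{jl})+\sum_{l>j}\frac{z_l}{z_j-z_l}(1-s_{jl})\Big).
$$
We use the following standard facts [Op, KS, BF].

- The $K_j$ commute. They have a joint orthogonal eigenbasis of Laurent polynomials, and each joint eigenvalue is a permutation of some $k(\lambda)$.
- We have $s_jK_j=K_{j+1}s_j+\beta/N$, and $s_j$ commutes with $K_l$ for $l\ne j,j+1$.
- A symmetric function $B$ of the $K_j$ commutes with permutations and multiplies $P_\lambda$ by $B(k(\lambda))$.
- Conjugation $K_j\mapsto U^{-1}K_jU$ by $U=s_{N-1}\cdots s_1z_1$ sends $(K_1,\dots,K_N)$ to $(K_2,\dots,K_N,K_1+1/N)$.

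In this way $H$, $\mathcal P$ and $C(f)$ extend to non-symmetric functions. Write $K=K_1$ and $z=z_1$. The last two facts give
$$
z^{-1}Bz=B(K+1/N,K_2,\dots,K_N). \tag{2.2}
$$
So $z^{\pm1}$ raises an energy $E$ by $O\big((1+\sqrt E)/N\big)$. By iteration, $z^m$ maps vectors of bounded energy to vectors of energy $O(1+m^2/N^2)$.

### 2.3. The tagged particle

Let $\mathcal H_1$ be the space of functions symmetric in $z_2,\dots,z_N$, and let $\Pi$ be its orthogonal projection onto $\mathcal H$. Define
$$
D=-i\sqrt N\,\partial_1=\sqrt N\,(K-k_1(0)):\ \mathcal H\to\mathcal H_1 .
$$
Then $D^*D=2H$, and $D$ commutes with all symmetric functions of the $K_j$.

On $\mathcal H_1$ we have $\sum_{l>1}s_{1l}=N\Pi-1$, and hence $[K,z]=\big(\frac{1-\beta}N+\beta\Pi\big)z$. It follows that for $m>0$
$$
z^{-m}Kz^m=K+(1-\beta)\frac mN+\beta B_m,\qquad B_m=\sum_{j=1}^mz^{-j}\Pi z^j\ge0 . \tag{2.3}
$$
By (2.2),
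$$
z(s):=e^{isH}ze^{-isH}=z\exp\Big(\frac{is}N\Big(K+\frac1{2N}\Big)\Big). \tag{2.4}
$$

Call a sequence $\Theta\in\mathcal H_1$ *tight* if it has bounded norm and energy, and $\|(z^m-1)\Theta\|\to0$ for every sequence of integers $m=o(N)$.

**Proposition 2.1.** *Let $\Theta$ be tight. If $k=m/N\to0$ and $ks$ stays bounded, then $\|z(s)^m\Theta-e^{iksK}\Theta\|\to0$.*

*Proof.* We first show that $[K,z^m]\Theta\to0$. Let $m>0$. By (2.3), the operators $B_j$ with $j\le N$ are uniformly bounded on vectors of bounded energy, and they keep the energy bounded. For a fixed integer $L$, tightness gives
$$
L\langle\Theta,B_m\Theta\rangle+o(1)=\sum_{j=0}^{L-1}\langle z^{jm}\Theta,B_mz^{jm}\Theta\rangle=\langle\Theta,B_{Lm}\Theta\rangle\lesssim1 .
$$
The constant does not depend on $L$, so $\langle\Theta,B_m\Theta\rangle\to0$. Since $B_m\ge0$,
$$
\|B_m\Theta\|^4\le\langle\Theta,B_m\Theta\rangle\langle\Theta,B_m^3\Theta\rangle\to0 .
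$$
This proves the claim for $m>0$. For negative powers use $[K,z^{-m}]=-z^{-m}[K,z^m]z^{-m}$ and the tightness of $z^{-m}\Theta$.

It follows that $K\Theta$ is tight. The operator $K$ is bounded at bounded energy, so $e^{i\tau K}\Theta$ is tight for every bounded sequence $\tau$. Therefore $\|[K,z^j]e^{i\tau K}\Theta\|\to0$ uniformly over $|j|\le|m|$ and bounded $\tau$.

Write (2.4) as $z(s)=zW$. For $m>0$,
$$
(zW)^m-z^mW^m=\sum_{j=1}^{m-1}(zW)^{m-1-j}z\,[W,z^j]\,W^j .
$$
By Duhamel's formula for $[W,z^j]$, each summand applied to $\Theta$ is $o(|s|/N)$, uniformly in $j$. So the sum tends to zero. Also $z^mW^m\Theta-e^{iksK}\Theta\to0$ by tightness. For $m<0$, apply the positive case to $e^{iksK}\Theta$. ∎

### 2.4. The operator $C(f)$

For $\operatorname{Im}\omega>0$ put
$$
f_\omega(v)=\frac i{v+\omega},\qquad M(\omega)=D^*(K+\omega)^{-1}D .
$$
Clearly $\|M(\omega)1_E\|\le2E/\operatorname{Im}\omega$.

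**Lemma 2.2.** *The operator $M(\omega)$ is diagonal in the basis $P_\lambda$. The following statements hold uniformly over those $\lambda$ for which $H\le E$ and $|\mathcal P|\le E$.*

(a) $|C(f)|\lesssim\|f\|_\infty+\|f'\|_\infty+\|f''\|_\infty$, *with a constant independent of $f$.*

(b) *For fixed $\omega$,*
$$
C(f_\omega)=\frac{i\,(M(\omega)-\mathcal P)}{\omega^2-c^2}-\frac{af_\omega(c)+bf_\omega(-c)}\beta+o(1).
$$

(c) *If $f\in C_c^\infty$ vanishes near $\pm c$, then (1.3) and (1.6) differ by $o(1)$.*

*Proof.* (a) By Taylor's formula and (2.1), it is enough to bound $\sum\lambda_jf'(k_j(0))/N$. The mean of the numbers $f'(k_j(0))$ contributes a multiple of $\mathcal P$. After the mean is subtracted, their $j$-th partial sum is at most $4\|f'\|_\infty j(N-j)/N$ in modulus. Sum by parts and use (2.1).

(b) Put $r_j=(K_j+\omega)^{-1}$ and $v_j=r_j\prod_{l<j}(1-\beta r_l/N)\,P_\lambda$. The relation $s_jr_j=r_{j+1}s_j-\frac\beta Nr_{j+1}r_j$ gives $s_jv_j=v_{j+1}$. Hence all the vectors $\Pi v_j$ are equal. The sum of the $v_j$ telescopes, and so on $\mathcal H$
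$$
\prod_j\Big(1-\frac\beta{N(k_j(\lambda)+\omega)}\Big)=1-\beta\,\Pi(K+\omega)^{-1}
=1-\frac\beta{\omega_0}+\frac{\beta(\mathcal P-M(\omega))}{N\omega_0^2}, \tag{2.5}
$$
where $\omega_0=\omega+k_1(0)$. The last equality is the resolvent identity applied twice. It shows that $M(\omega)$ is diagonal.

Divide (2.5) by its value at $\lambda=0$ and take logarithms. The nonlinear terms of the logarithms on the left contribute $O(N^{-3}\sum|\lambda_j|)=O(N^{-3/2})$. The terms of order $1/N$ give (b).

(c) For $f$ supported outside $[-c,c]$ the two expressions coincide, so let $f$ be supported in $(-c,c)$. Fix a small $\varepsilon>0$. By (2.1) and monotonicity, in the range $\varepsilon N\le j\le(1-\varepsilon)N$ the sequence $\lambda_j$ is $O(\sqrt N)$ and has bounded total variation. Since the $k_j$ decrease, only this range contributes.

If $\lambda_j$ is constant in this range, then $\sum f(k_j)=\frac N\beta\int f+o(1)$ by Poisson summation, whatever the constant. Each unit step after the index $l$ adds
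$$
\frac1N\sum_{j\le l}f'(k_j(0))+o(1)=-\frac1\beta f\Big(c-\frac{\beta l}N\Big)+o(1). \qquad ∎
$$

## 3. A wave equation for the density

### 3.1. Chiral fields

Let $w\in\mathbb C$ and $\eta=\operatorname{Im}w>0$. Write $\delta=-i\,\partial/\partial w$, and define
$$
\chi_w(x)=\frac1N\sum_{m\ge1}e^{im(x+w)/N},\qquad\chi_j=\chi_w(x_j),\qquad g(w)=\sum_j\chi_j,
$$
$$
\gamma(w)=-\sum_j\log\big(1-z_je^{iw/N}\big),\qquad h=cg^2+\tfrac{1-\beta}2\,\delta g .
$$
Then $\delta\gamma=g$ and $\partial_j\gamma=i\chi_j$. Functions also act as multiplication operators. We further need
$$
J=-i\sum\chi_j\partial_j,\qquad\tilde J=-i\sum\bar\chi_j\partial_j,\qquad
T=\sum\partial_j^*\chi_j\partial_j=\frac1N\sum_{m\ge1}e^{imw/N}D^*z^mD .
$$
All identities below are applied to smooth functions, and adjoints are formal. We write $Z(w;s)=e^{isH}Z(w)e^{-isH}$.

**Proposition 3.1.** *Put $g_\pm=\frac12g\pm\frac1\beta[H,\gamma]$. Then*
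$$
g=g_++g_-,\qquad g_-=-\frac{J+h}\beta,\qquad g_+^*=\frac{\tilde J-\bar h}\beta, \tag{3.1}
$$
$$
g_\pm(w;t)=g_\pm(w\pm ct)\pm\frac i\beta\int_0^t(\delta T+R)\big(w\pm c(t-s);s\big)\,ds, \tag{3.2}
$$
*where $R$ is multiplication by*
$$
R=\beta(1+g)\,\delta h+\tfrac{1-\beta}2\,\delta^2h+\tfrac c6\,(\delta^3-N^{-2}\delta)g .
$$

*Proof.* For the power sums $p_m=\sum z_j^m$ with $m>0$, a direct computation gives
$$
Hp_m=\frac m{2N^2}\Big(\big(\beta N+(1-\beta)m\big)p_m+\beta\sum_{l=1}^{m-1}p_lp_{m-l}\Big).
$$
This says that $H\gamma=cg+h$, and so $Hg=\delta(cg+h)$. We also have
$$
H(g^2)=2g\,Hg-\sum(\partial_jg)^2=2g\,Hg+\tfrac16(\delta^3-N^{-2}\delta)g .
$$
Together these give $H^2\gamma=c^2\delta g+R$.

For a smooth symmetric function $\varphi$, the Leibniz rule gives
$$
[H,\varphi]=(H\varphi)-\nabla\varphi\cdot\nabla,\qquad
[H,[H,\varphi]]=(H^2\varphi)-\sum_{j,l}\partial_j^*(\partial_j\partial_l\varphi)\partial_l .
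$$
The first identity, for $\varphi=\gamma$ and $\varphi=\bar\gamma$, yields (3.1). The second gives $[H,[H,\gamma]]=c^2\delta g+R+\delta T$. Therefore
$$
[H,g_\pm]=\pm c\,\delta g_\pm\pm(\delta T+R)/\beta . \tag{3.3}
$$
Integration along the characteristics gives (3.2). ∎

### 3.2. Estimates at bounded energy

Let $\eta\le2N$. Then $|\chi_j|$ and $|\chi_j+1/N|$ are both comparable to $(d_j+\eta)^{-1}$, where $d_j$ is the distance on the circle from $x_j$ to $-\operatorname{Re}w$. Moreover, $\partial_j\chi_j=i\chi_j(\chi_j+1/N)$. The formula for the Poisson kernel gives
$$
\sum|\chi_j|^2\le\frac{\frac12+\operatorname{Re}g}\eta,
\qquad\text{and hence}\qquad
|\delta g|\lesssim\frac{1+|g|}\eta . \tag{3.4}
$$
Since $H\gamma=cg+h$, integration by parts gives the loop equation
$$
\mathbb E\Big[\big(cg(1+g)+\tfrac{1-\beta}2\delta g\big)\,G\Big]=\frac i2\,\mathbb E\sum\chi_j\partial_jG . \tag{3.5}
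$$
Note that $\operatorname{Re}(1+g)\ge\frac12$ by (3.4).

**Lemma 3.2.** *For $\eta\le2N$ and every integer $r\ge1$,*
$$
\|g^r1_E\|^{1/r}+\|J1_E\|+\|\tilde J1_E\|\lesssim\eta^{-1/2}+\eta^{-1}.
$$

*Proof.* First let $\eta\ge\eta_0$, where $\eta_0$ is large. Put $U=(1+\eta|g|^2)^{1/2}$ and $m_r=\|U^r1_E\|$. Let $\Phi$ be a unit vector of energy at most $E$.

By (3.4), $|\nabla U|\lesssim U$. The vector $H\Phi$ also has energy at most $E$. So the identity
$$
\mathbb E\,\nabla(U^{2r}\bar\Phi)\cdot\nabla\Phi=2\,\mathbb E\,U^{2r}\bar\Phi\,H\Phi
$$
gives $\|U^r\nabla\Phi\|\lesssim m_r$ for every real $r\ge0$.

Take $G=\eta\,\bar g\,U^{2r-2}|\Phi|^2$ in (3.5), and take real parts. By (3.4),
$$
\mathbb E\,U^{2r}|\Phi|^2\lesssim\mathbb E\Big[\big(U^{2r-1}+\eta^{-1}U^{2r}\big)|\Phi|^2+U^{2r-\frac12}|\Phi||\nabla\Phi|\Big].
$$
For large $\eta_0$ this gives $m_r\lesssim m_{r-1/2}$. By Hölder's inequality $m_{r-1/2}\le m_r^{1-1/(2r)}$, so $m_r\lesssim1$. This is the bound for $g$. The bounds for $J$ and $\tilde J$ follow from $|J\Phi|+|\tilde J\Phi|\lesssim\eta^{-1/2}U^{1/2}|\nabla\Phi|$.

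For $\eta<\eta_0$, put $w_0=\operatorname{Re}w+i\eta_0$. Then $|\chi_w|\lesssim\eta^{-1}|\chi_{w_0}|$ and $|\chi_w-\chi_{w_0}|\lesssim\eta^{-1}|\chi_{w_0}|^2$. With (3.4), this reduces the claim to the case $\eta=\eta_0$. ∎

By Cauchy's formula, each derivative $\delta$ costs a factor $\eta^{-1}$, and products of functions are handled by Hölder's inequality. By Section 2.2, $\|D^*z^mD1_E\|\lesssim1+|m|/N$. So for $1\le\eta\le N$ we have, in operator norm on the range of $1_E$,
$$
h=O(\eta^{-1}),\quad\delta T=O(\eta^{-2}),\quad R=\beta^2g\,\delta g+O(\eta^{-5/2})=O(\eta^{-2}),\quad[H,g_\pm]=O(\eta^{-3/2}). \tag{3.6}
$$
For $\eta\le1$ we have $g_\pm=O(\eta^{-2})$. The adjoints satisfy the same bounds.

## 4. Asymptotics of each term in (3.2)

### 4.1. Regular states

Call a sequence $\Phi$ *regular* if it satisfies (1.2) and lies in the spectral subspace $H\le E$, $|\mathcal P|\le E$ for some fixed $E$.

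We shall use the identity
$$
\chi_j-\chi_w(0)=i\chi_w(0)\,(\chi_j+1/N)\,X_j . \tag{4.1}
$$
With $\rho_j=(X_j\partial_j-az_j-b)\Phi$, it gives
$$
J\Phi=\chi_w(0)\Big((\mathcal P+b)\Phi+(ae^{-iw/N}+b)\,g\Phi+\sum(\chi_j+1/N)\rho_j\Big).
$$
Suppose that $\Phi$ satisfies (1.2) and has energy at most $E$, and let $1\le\eta\le N$. Pair the last sum with a unit vector of energy at most $E+1$. By the Cauchy–Schwarz inequality, (3.4) and Lemma 3.2, the result is $O(\eta^{-1/2})$. The same computation applies to $\tilde J$, because $\bar X_j=X_j/z_j$. We obtain
$$
1_{E+1}J\Phi=\chi_w(0)(\mathcal P+b)\Phi+O(\eta^{-3/2}),\qquad
1_{E+1}\tilde J\Phi=\overline{\chi_w(0)}(\mathcal P-a)\Phi+O(\eta^{-3/2}). \tag{4.2}
$$

**Lemma 4.1.** *A localized sequence can be approximated by regular ones in the seminorm $\limsup\|\cdot\|$. If $\Phi$ is regular, then so is $e^{isC(f)}\Phi$, uniformly for $|s|\le1$, and $D\Phi$ is tight.*

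*Proof.* The last sum in (1.2) equals $\|N(z-1)D\Phi-\sqrt N(az+b)\Phi\|^2$. Hence (1.2) is preserved by any uniformly bounded symmetric function $B$ of the $K_j$ with $\|[B,z]\|\lesssim1/N$. By (2.2), this includes $e^{isC(f)}$ and smooth compactly supported functions of $H$ or of $\mathcal P$.

By (1.2), a cutoff at large $H$ changes $\Phi$ little. After this cutoff, (4.2) with $w=i$ shows that $\|\mathcal P\Phi\|\lesssim1$. So a cutoff at large $|\mathcal P|$ also changes $\Phi$ little.

Finally, $|x|^{-1}\lesssim|\chi_{iL}(x)|$ for $|x|>L$. By (1.2), (3.4) and Lemma 3.2, the part of $D\Phi$ supported in $|x_1|>L$ has norm $O(L^{-1/2})$ for $1\le L\le N$. This implies tightness. ∎

In the rest of this section $\Phi$ is regular.

### 4.2. The initial term

**Lemma 4.2.** *For $1\le\eta\le N$ we have $\|g\Phi\|\lesssim\eta^{-1}$ and*
$$
g_-\Phi=-\frac{\chi_w(0)}\beta(\mathcal P+b)\Phi+O(\eta^{-5/4}),\qquad
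g_+^*\Phi=\frac{\overline{\chi_w(0)}}\beta(\mathcal P-a)\Phi+O(\eta^{-5/4}).
$$

*Proof.* For $Z=g_-$ or $Z=g_+^*$ we have
$$
(1-1_{E+1})Z1_E=\int_0^\infty e^{-sH}(1-1_{E+1})[H,Z]\,1_E\,e^{sH}ds=O(\eta^{-3/2}) \tag{4.3}
$$
by (3.6). Together with (3.1) and (4.2), this gives $\|J\Phi\|+\|\tilde J\Phi\|\lesssim\eta^{-1}$.

Now (3.5) with $G=\bar g|\Phi|^2$ gives $\|g\Phi\|^2\lesssim\eta^{-2}+\eta^{-1}\|g\Phi\|$, which is the first claim. It follows that
$$
\|h\Phi\|\lesssim\|g\Phi\|^{1/2}\|g^3\Phi\|^{1/2}+\eta^{-3/2}\lesssim\eta^{-5/4}.
$$
The two formulas follow from this bound, (3.1), (4.2) and (4.3). ∎

### 4.3. The nonlinear term

From now on $w=t\omega$, where $\omega$ lies in a bounded part of the strip $0<\operatorname{Im}\omega\le1$. For vectors, we write $Y\approx Y'$ if two conditions hold:

- $\|Y-Y'\|\to0$ for each fixed $\omega$, whenever $t\to\infty$ and $t/N\to0$;
- $\|Y-Y'\|\lesssim(\operatorname{Im}\omega)^{-10}$ for all $1\le t\le N$.

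In the range $t\operatorname{Im}\omega<1$, the second condition will always follow from $g_\pm=O(\eta^{-2})$. So we may assume that $\eta\ge1$.

By (3.2), (3.6) and Lemma 4.2, the vector $\Phi_s=e^{-isH}\Phi$ satisfies $\|g\Phi_s\|\lesssim t\eta^{-2}$ for $0\le s\le t$, uniformly in $\operatorname{Re}w$. This improves the bound on $R$:
$$
\|R\Phi_s\|\lesssim\|g\Phi_s\|^{1/2}\|g(\delta g)^2\Phi_s\|^{1/2}+\eta^{-5/2}\lesssim t^{1/2}\eta^{-11/4}.
$$
So $R$ contributes $O\big(t^{-1/4}(\operatorname{Im}\omega)^{-3}\big)$ to $t\,g_\pm(t\omega;t)\Phi$. The same holds for the adjoints.

### 4.4. The source term

Substitute $s=t\tau$ and $u=tm/N$. The contribution of $\delta T$ to $t\,g_\pm(t\omega;t)\Phi$ is
$$
\pm\frac i\beta\int_0^1d\tau\,\frac tN\sum_{m\ge1}u\,e^{iu(\omega\pm c(1-\tau))}D^*z(t\tau)^mD\Phi .
$$
The summand is $O\big(u(1+u)e^{-u\operatorname{Im}\omega}\big)$. For bounded $u$, Proposition 2.1 and Lemma 4.1 let us replace $z(t\tau)^m$ by $e^{iu\tau K}$, with a uniformly small error. The resulting Riemann sum has mesh $t/N\to0$, and
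$$
\int_0^1d\tau\int_0^\infty u\,e^{iu(\omega\pm c(1-\tau)+\tau K)}du=-\frac1{(\omega\pm c)(\omega+K)} .
$$
We conclude that
$$
t\,g_\pm(t\omega;t)\Phi\approx t\,g_\pm\big(t(\omega\pm c)\big)\Phi\mp\frac{iM(\omega)}{\beta(\omega\pm c)}\Phi . \tag{4.4}
$$
Using negative powers of $z(s)$, we get the same relation with all three operators replaced by their adjoints.

Define the diagonal operators
$$
S_+(\omega)=\frac{i(\mathcal P-a-M(\omega))}{\beta(\omega+c)},\qquad
S_-(\omega)=-\frac{i(\mathcal P+b-M(\omega))}{\beta(\omega-c)},
$$
and the function
$$
\Lambda_t(\omega)=t\,g(t\omega)+\frac{i(a+b)}{\beta\omega}.
$$

**Proposition 4.3.** *For regular $\Phi$,*
$$
t\,g_-(t\omega;t)\Phi\approx S_-\Phi,\qquad t\,g_+(t\omega;t)^*\Phi\approx S_+^*\Phi, \tag{4.5}
$$
$$
t\,g_+(t\omega;t)\Phi\approx\big(S_++\Lambda_t(\omega+c)\big)\Phi,\qquad
t\,g_-(t\omega;t)^*\Phi\approx\big(S_-+\Lambda_t(\omega-c)\big)^*\Phi . \tag{4.6}
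$$
*Moreover, $(S_++S_-)\Phi\approx C(f_\omega)\Phi$, and likewise for the adjoints.*

*Proof.* Insert Lemma 4.2 into (4.4) and use $t\chi_{t\omega}(0)\to i/\omega$. For (4.6), first write $g_+=g-g_-$ and $g_-^*=\bar g-g_+^*$. The last statement is Lemma 2.2(a,b). ∎

## 5. Asymptotics of $Q_t(f)$

All operators in (1.4) and (1.5) are unitary. By Lemma 4.1 we may therefore replace $\Psi$ by a regular sequence $\Phi$. The last statement of Theorem 1 then follows from Lemma 2.2(c), so it remains to prove (1.4) and (1.5).

### 5.1. Test functions

For $u>0$ we have
$$
1=e^{-u}\sum_{j\le r}\frac{u^j}{j!}+\frac{u^{r+1}}{r!}\int_0^1\eta^re^{-u\eta}d\eta .
$$
Take $r=20$ and multiply by $\hat f(u)/2\pi$. Since $u^j\hat f$ is the Fourier transform of $(-i\partial)^jf$, we obtain a complex measure $\nu$ on a bounded part of the strip such that
$$
\frac{\hat f(u)}{2\pi}=\int e^{iu\omega}d\nu(\omega)\quad(u>0),\qquad\int(\operatorname{Im}\omega)^{-20}\,d|\nu|<\infty .
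$$
Fourier inversion and Poisson summation give
$$
f=2\operatorname{Re}\int f_\omega\,d\nu,\qquad
\varphi:=\sum f(x_j/t)-\frac t{2\pi}\int f=2\operatorname{Re}\int t\,g(t\omega)\,d\nu . \tag{5.1}
$$
Relations $\approx$ can be integrated against $\nu$, by dominated convergence. Lemma 3.2 and (5.1) also show that for every $F\in C_c^\infty$,
$$
\frac1t\sum F(x_j/t)=\frac1{2\pi}\int F+O(t^{-1/2})\quad\text{on the range of }1_E . \tag{5.2}
$$

### 5.2. Proof of (1.4)

Put $\psi=2\operatorname{Re}\int t\gamma(t\omega)\,d\nu$ and
$$
A=\frac\varphi2-\frac{[H,\psi]}\beta=\int t\,g_-(t\omega)\,d\nu+\int t\,g_+(t\omega)^*\,d\bar\nu,\qquad
S=\int S_-\,d\nu+\int S_+^*\,d\bar\nu .
$$
Then $\varphi=A+A^*$. Let $\Phi'$ be another regular sequence of the same type, and let the subscript $t$ denote application of $e^{-itH}$. We need three facts.

*First,* Proposition 4.3 gives
$$
\|(A-S)\Phi_t\|\to0,\qquad\|(S+S^*-C(f))\Phi_t\|\to0,
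$$
and the same for $\Phi'$.

*Second,* $[A,\varphi]$ is multiplication by $\Gamma=\beta^{-1}\nabla\psi\cdot\nabla\varphi$. Wherever $\partial_j\varphi\ne0$, we have $\partial_j\psi=\tilde f(x_j/t)+O(t/N)$, where $\tilde f$ has Fourier transform $i\operatorname{sgn}(u)\hat f(u)$. By (5.2), on the range of $1_E$,
$$
\Gamma\to\frac1{2\pi\beta}\int\tilde ff'=\sigma^2(f).
$$

*Third,* $1_E[S^*,e^{is\varphi}]1_E\to0$ for $|s|\le1$. It is enough to check this with $\mathcal P$, $M(\omega)$ and $M(\omega)^*$ in place of $S^*$. For $\mathcal P$, apply (5.2) to $f'$. For $M(\omega)$ and its adjoint, use
$$
[D,e^{is\varphi}]=s\sqrt N\,(\partial_1\varphi)\,e^{is\varphi},\qquad[K,e^{is\varphi}]=s\,(\partial_1\varphi)\,e^{is\varphi}.
$$
The first commutator is $O(t^{-1/2})$ on the range of $1_E$, by (5.2) for $(f')^2$. The second has norm $O(t^{-1})$. Hence $1_E[M(\omega),e^{is\varphi}]1_E=O\big(t^{-1/2}(\operatorname{Im}\omega)^{-2}\big)$.

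Apply these facts to the exact identity
$$
\langle\Phi_t,e^{is\varphi}\varphi\,\Phi_t'\rangle
=\langle\Phi_t,e^{is\varphi}A\Phi_t'\rangle+\langle A\Phi_t,e^{is\varphi}\Phi_t'\rangle+is\langle\Phi_t,e^{is\varphi}\Gamma\Phi_t'\rangle .
$$
With $Q=Q_t(f)$ and $C=C(f)$, the result is
$$
\langle\Phi,e^{isQ}(Q-C)\Phi'\rangle=is\,\sigma^2(f)\,\langle\Phi,e^{isQ}\Phi'\rangle+o(1).
$$
By Lemma 4.1 we may take $\Phi'=e^{i(1-s)C}\Phi$. So the function $\phi(s)=\langle\Phi,e^{isQ}e^{i(1-s)C}\Phi\rangle$ satisfies
$$
\phi'(s)=-s\,\sigma^2(f)\,\phi(s)+o(1),
$$
with an error bounded uniformly on $[0,1]$. Integration gives (1.4). ∎

### 5.3. Proof of (1.5)

By Proposition 4.3 and (5.1),
$$
\big(Q_t(f)-C(f)\big)\Phi=\int\Lambda_t(\omega+c)\,\Phi\,d\nu+\int\overline{\Lambda_t(\omega-c)}\,\Phi\,d\bar\nu+o(1), \tag{5.3}
$$
and all terms are bounded for $t\ge1$. We show that the right side decorrelates across scales.

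Fix $\omega$, write $\Lambda_t=\Lambda_t(\omega)$, and put
$$
Z_t=t\,g_+(t\omega)^*+\frac{i(\mathcal P-a)}{\beta\bar\omega}.
$$
By Lemma 4.2, $\|\Lambda_t\Phi\|\lesssim1$, $Z_t\Phi\to0$, and $(Z_t^*-\Lambda_t)\Phi\to0$. Suppose that $1\ll t\ll t'\ll N$. Then
$$
\langle\Lambda_t\Phi,\Lambda_{t'}\Phi\rangle=\langle\Phi,[Z_t,\Lambda_{t'}]\Phi\rangle+o(1).
$$
By (3.1), the commutator is multiplication by a function of modulus at most a constant times
$$
tt'\sum_j|\chi_{t\omega}(x_j)|\,|\chi_{t'\omega}(x_j)|^2+t'|\delta g(t'\omega)| .
$$
By the Cauchy–Schwarz inequality, (3.4) and Lemma 3.2, its expectation in the state $\Phi$ is $O(\sqrt{t/t'})$. So $\langle\Lambda_t\Phi,\Lambda_{t'}\Phi\rangle\to0$.

This holds along arbitrary sequences of times. Hence $\langle\Lambda_s\Phi,\Lambda_{s'}\Phi\rangle\to0$ uniformly over $s,s'\in[\log t,t]$ with $s'/s\ge\log t$. Such pairs and their transposes fill $[1,t]^2$ up to a vanishing fraction of the measure $ds\,ds'/ss'$. Therefore the logarithmic average of $\Lambda_s\Phi$ tends to zero. The average of $\bar\Lambda_s\Phi$ has the same norm.

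Averaging (5.3) now gives $\|(\overline Q_t(f)-C(f))\Phi\|\to0$ for every regular $\Phi$. Finally, (1.5) follows from Lemma 4.1 and the identity
$$
\big(e^{i\overline Q}-e^{iC}\big)\Phi=i\int_0^1e^{is\overline Q}\,(\overline Q-C)\,e^{i(1-s)C}\Phi\,ds . \qquad ∎
$$

## 6. Removal of $n$ particles

### 6.1. Localization

The Morris integral (see [F], Chapter 4) gives, for $a>0$,
$$
\mathbb E\prod_j|1-z_j|^{2a}=\prod_{j=0}^{N-1}\frac{\Gamma(1+j\beta)\,\Gamma(1+j\beta+2a)}{\Gamma(1+j\beta+a)^2}\asymp N^{a^2/\beta}. \tag{6.1}
$$

**Lemma 6.1.** *For all $\beta,a>0$, the sequence $\Psi=N^{-a^2/2\beta}\prod_{m,j}(1-\bar\zeta_mz_j)^{a/n}$ is localized of type $(a,0)$. The sequence $|\Psi|$ is localized of type $(a/2,a/2)$.*

*Proof.* Let $\Phi$ be $\Psi$ multiplied by $\prod_{m,j}\vartheta(x_j-y_m)$. Here $\vartheta$ is smooth with values in $[0,1]$, vanishes near $0$, and equals $1$ outside $(-\varepsilon,\varepsilon)$. Logarithmic differentiation gives
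$$
|\partial_j\Phi|+|(X_j\partial_j-az_j)\Phi|\le\frac{C_\varepsilon|\Psi|}{1+|x_j|}.
$$
For $|\Psi|$ the same holds with $a(z_j+1)/2$ in place of $az_j$.

It is therefore enough to prove two bounds under the weight $|\Psi|^2$, uniformly in $N$: the one-point density is locally bounded, and $\sum(1+|x_j|)^{-2}$ has bounded mean. By the inequality of arithmetic and geometric means and a rotation, we may replace this weight by $N^{-a^2/\beta}W$, where $W=\prod|1-z_j|^{2a}$.

The ratio of the partition functions for $N-1$ and $N$ particles is $O(N^{-\beta})$. By Hölder's inequality and (6.1), the one-point density at $x$ is at most a constant times
$$
N^{-a^2/\beta}\,N^{-\beta}\,(|x|/N)^{2a}\,N^{(a+\beta)^2/\beta}=|x|^{2a}.
$$

For the second bound, take $w=i\eta$ and $G=\bar gW$ in (3.5). Since $\mathbb E\sum\partial_jG=0$, we may replace $\chi_j$ there by $\chi_j-\chi_w(0)$. Now use (4.1) and $X_j\partial_jW=a(z_j+1)W$. We get
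$$
\mathbb E|g|^2W\lesssim\eta^{-1}\,\mathbb E(1+|g|)^2W .
$$
For a large fixed $\eta$ this gives $\mathbb E|g|^2W\lesssim\mathbb EW$, and (3.4) finishes the proof. ∎

As an example, take $n=a=1$ and $y_1=0$. Then $\Psi$ is a combination of the $P_{(1^m)}$, and by the norm formula recalled below $m$ has the beta-binomial law with both parameters $1/\beta$. Theorem 1 shows that for every real $\beta>0$ this state turns into a single charge $-1/\beta$.

### 6.2. The expansion

Let $\beta=p/q$ and $\theta=1/\beta$. For a partition $\kappa$ with conjugate $\kappa'$, put
$$
\mathsf h_\kappa=\prod_{(i,j)\in\kappa}\big(\kappa_i-j+\theta(\kappa_j'-i)+1\big),\qquad
\mathsf h'_\kappa=\prod_{(i,j)\in\kappa}\big(\kappa_i-j+\theta(\kappa_j'-i)+\theta\big).
$$
Let $[n]_\kappa$ be the product of the nonzero numbers among $n+j-1-\theta(i-1)$, $(i,j)\in\kappa$. The zeros occur at the squares $(lp+1,\,lq-n+1)$ with $l\ge\lceil n/q\rceil$. We say that $\kappa$ lies in *sector $l$* if this square is the first zero square missing from $\kappa$.

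In the Jack function $P_\mu$ with parameter $\theta$ (in the convention of [O]) we make two substitutions for the power sums $p_m$:

- $p_m=\beta\sum u_i^m$ defines $P_\mu(u\,@\,\beta)$;
- $p_m=\sum\alpha_i^m+(-\theta)^{m-1}\sum\xi_j^m$ defines $P_\mu(\alpha|\xi)$.

The shifted Jack polynomial $P^*_\mu(\kappa)$ vanishes unless $\mu\subset\kappa$. It is a polynomial in the functions
$$
p_m^*(\kappa)=m\sum_{(i,j)\in\kappa}\big(j-1-\theta(i-1)\big)^{m-1},
$$
and its top part, for $\deg p_m^*=m$, is $P_\mu$ written in power sums [KOO, OO].

Put $u=(\bar\zeta_m-1)_{m\le n}$. Proposition 3.1 and formula (2.12) of [O] say that the state (1.7) equals
$$
N^{-\beta n^2/2}\sum_{l=\lceil n/q\rceil}^n\ \sum_{\kappa,\mu}(-1)^{|\kappa|}\,\frac{[n]_\kappa}{\mathsf h'_\kappa}\,P_{\kappa'}(z)\,
\frac{\mathsf h'_\mu\,P_\mu^*(\kappa)\,P_\mu(u\,@\,\beta)}{\mathsf h_\mu\,[n]_\mu}, \tag{6.2}
$$
where $\kappa$ and $\mu$ run over sector $l$, and $\kappa_1\le N$. The norm formula ([O], (2.2) and (2.3)) reads
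$$
\|P_{\kappa'}\|^2=\frac{\mathsf h'_\kappa}{\mathsf h_\kappa}\prod_{(i,j)\in\kappa}\frac{N-j+1+\theta(i-1)}{N-j+\theta i}.
$$
With $r=lp$ and $s=lq-n$, the remaining ingredients of (1.9) are
$$
\widetilde F_l(\alpha|\xi;y)=\sum_{\mu\text{ in sector }l}\frac{\mathsf h'_\mu\,P_\mu(\alpha|\xi)\,P_\mu(y\,@\,\beta)}{\mathsf h_\mu\,[n]_\mu}, \tag{6.3}
$$
summed in order of degree, and
$$
C_l=[n]_{(s^r)}^2\prod_{i=1}^r\frac{\Gamma(\theta)}{\Gamma(i\theta)^2}\prod_{j=1}^s\frac{\Gamma(\beta)}{\Gamma(j\beta)^2}. \tag{6.4}
$$

For $\kappa$ in sector $l$, set $\alpha_i=(\kappa_i+1)/N$ for $i\le r$ and $\xi_j=(\kappa_j'+1)/N$ for $j\le s$. Give this point the mass equal to the squared norm of the component of $\Psi$ along $P_{\kappa'}$.

**Proposition 6.2.** *After symmetrization in $\alpha$ and in $\xi$, these measures converge weakly to the measure with density (1.9). This measure is finite and nonzero.*

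*Proof.* *Truncation.* By Lemmas 6.1 and 4.1, the mass of $|\kappa|>LN$ is small for large $L$, uniformly in large $N$. So we restrict to $|\kappa|\le LN$.

The restricted state is a polynomial in $u$, and we claim that its norm stays bounded for complex $u=O(1/N)$. If all $|1+u_m|\le1$, this follows from Hölder's inequality, the orthogonality of homogeneous components, and (6.1). The general case reduces to this one by multiplying all $1+u_m$ by $e^{-C/N}$. That changes each component of degree at most $LN$ by a bounded factor.

By Cauchy's estimate, the terms of (6.2) with $|\mu|=d$ have total norm $O(2^{-d})$. It is therefore enough to prove convergence when $\mu$ runs over a fixed finite set. The bounds $O(2^{-d})$ then pass to the limit and show that (6.3) converges almost everywhere.

*Asymptotics of the weights.* Put $W_N(\kappa)=N^{-\beta n^2}\|P_{\kappa'}\|^2\,([n]_\kappa/\mathsf h'_\kappa)^2$. If $\kappa$ contains the rectangle $(s^r)$, the products along its $r$ arms and $s$ legs are ratios of gamma functions ([O], Section 4). Stirling's formula shows that $N^{r+s}W_N(\kappa)$ converges to $r!\,s!$ times (1.9) without its last factor. The convergence is uniform when the $\alpha_i$ stay away from $0$, $1$ and each other, and the $\xi_j$ stay away from $0$ and each other. Also,
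$$
P^*_\mu(\kappa)\,P_\mu(u\,@\,\beta)-P_\mu(\alpha|\xi)\,P_\mu(-iy\,@\,\beta)\to0
$$
uniformly. The sign of $iy$ does not affect $|\widetilde F_l|$.

The same gamma ratios give the bound
$$
N^{r+s}W_N\lesssim
\prod_i\Big(\alpha_i\big(1-\alpha_i+\tfrac2N\big)\Big)^{\theta-1}\prod_j\xi_j^{\beta-1}\,
\frac{\prod_{i<i'}\max(\alpha_i,\alpha_{i'})^{2\theta}\prod_{j<j'}\max(\xi_j,\xi_{j'})^{2\beta}}{\prod_{i,j}\max(\alpha_i,\xi_j)^2}. \tag{6.5}
$$
It holds on the whole sector, because filling in the rectangle changes boundedly many factors by bounded ratios. By (6.5), neighborhoods of the diagonals and of $\alpha_i=1$ carry little mass as long as no variable is small.

*Small variables.* List the $r+s$ variables as $v_1\le\dots\le v_{r+s}$, and put $v_{r+s+1}=L+1$. Suppose that the $m$ smallest consist of $A_m$ variables $\alpha$ and $B_m$ variables $\xi$. Sum (6.5) over a cell in which the order is fixed and each variable ranges over a dyadic interval. The $W_N$-mass of the cell is at most a constant times
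$$
\prod_m(v_m/v_{m+1})^{e_m},\qquad e_m=\theta A_m^2+\beta B_m^2-2A_mB_m=\theta(A_m-\beta B_m)^2 .
$$

Suppose that some $e_m$ vanishes, and take the least such $m$. Then $A_m\ge p$ and $B_m\ge q$. Hence $s\ge q$, and every $\mu$ in sector $l$ contains the square $(r-p+1,s-q+1)$.

Only $O(Nv_m)$ squares of $\kappa$ have $i>r-p$ and $j>s-q$. Removing them makes $P_\mu^*(\kappa)$ vanish, and each removal changes it by $O(N^{|\mu|-1})$. So $N^{-|\mu|}P^*_\mu(\kappa)=O(v_m)$. The resulting factor $v_m^2$ raises $e_m,e_{m+1},\dots$ by $2$.

Thus all exponents are positive in either case, and the mass of the cell is $O(v_1^\epsilon)$ for a fixed $\epsilon>0$. The number of cells with a given scale of $v_1$ grows only like a power of $\log(1/v_1)$. So the region of small $v_1$ has uniformly small mass, and weak convergence follows.

The limit is finite because $\|\Psi\|$ is bounded. It is nonzero because $\widetilde F_l$ has constant term $1$ in the lowest sector. ∎

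### 6.3. Proof of Theorem 2

The state (1.7) has type $(n\beta,0)$. Adding the square $(i,j)$ to $\kappa$ increases the eigenvalue of $C(f)$ on $P_{\kappa'}$ by
$$
\frac1Nf'\Big(c+\frac{i-\beta j}N\Big)+O(N^{-2}).
$$
Sum along the $r$ rows and the $s$ columns. For $|\kappa|\le LN$, the eigenvalue is
$$
\sum_{j\le s}f(c+\xi_j)-\frac1\beta\sum_{i\le r}f(c-\beta\alpha_i)-\Big(n+s-\frac r\beta\Big)f(c)+o(1).
$$
In every sector $n+s-r/\beta=0$, so no charge is left on the sound front. By Proposition 6.2, $C(f)$ converges in law to (1.8). Theorem 1, applied to the real multiples of $f$, completes the proof. ∎

## References

[AH] H. Araki and R. Haag, *Collision cross sections in terms of local observables*, Comm. Math. Phys. **4** (1967), 77–91.

[AN] T. Assiotis and J. Najnudel, *Moments of CβE field partition function, Sine$_\beta$ correlations and stochastic zeta*, arXiv:2602.08739.

[AW] A. Abanov and P. Wiegmann, *Quantum hydrodynamics, the quantum Benjamin–Ono equation, and the Calogero model*, Phys. Rev. Lett. **95** (2005), 076402.

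[BF] T. Baker and P. Forrester, *Nonsymmetric Jack polynomials and integral kernels*, Duke Math. J. **95** (1998), 1–50.

[BMP] P. Bourgade, K. Mody and M. Pain, *Optimal local law and central limit theorem for β-ensembles*, Comm. Math. Phys. **390** (2022), 1017–1079.

[F] P. Forrester, *Log-gases and random matrices*, Princeton University Press, 2010.

[G] P. Gérard, *An explicit formula for the Benjamin–Ono equation*, Tunisian J. Math. **5** (2023), 593–603.

[H] F. D. M. Haldane, *"Fractional statistics" in arbitrary dimensions: a generalization of the Pauli principle*, Phys. Rev. Lett. **67** (1991), 937–940.

[Ha] Z. N. C. Ha, *Fractional statistics in one dimension: view from an exactly solvable model*, Nuclear Phys. B **435** (1995), 604–636.

[KiS] S. Kivelson and J. R. Schrieffer, *Fractional charge, a sharp quantum observable*, Phys. Rev. B **25** (1982), 6447–6451.

[KOO] S. Kerov, A. Okounkov and G. Olshanski, *The boundary of Young graph with Jack edge multiplicities*, Internat. Math. Res. Notices (1998), no. 4, 173–199.

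[KS] F. Knop and S. Sahi, *A recursion and a combinatorial formula for Jack polynomials*, Invent. Math. **128** (1997), 9–22.

[LHH] J. M. Leinaas, M. Horsdal and T. H. Hansson, *Sharp fractional charges in Luttinger liquids*, Phys. Rev. B **80** (2009), 115327.

[LLW] G. Lambert, M. Ledoux and C. Webb, *Quantitative normal approximation of linear statistics of β-ensembles*, Ann. Probab. **47** (2019), 2619–2685.

[LPS] F. Lesage, V. Pasquier and D. Serban, *Dynamical correlation functions in the Calogero–Sutherland model*, Nuclear Phys. B **435** (1995), 585–603.

[NS] M. Nazarov and E. Sklyanin, *Integrable hierarchy of the quantum Benjamin–Ono equation*, SIGMA **9** (2013), 078.

[O] A. Okounkov, *On n-point correlations in the log-gas at rational temperature*, arXiv preprint, February 1997.

[OO] A. Okounkov and G. Olshanski, *Shifted Jack polynomials, binomial formula, and applications*, Math. Res. Lett. **4** (1997), 69–78.

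[OP] M. Olshanetsky and A. Perelomov, *Classical integrable finite-dimensional systems related to Lie algebras*, Phys. Rep. **71** (1981), 313–400.

[Op] E. Opdam, *Harmonic analysis for certain representations of graded Hecke algebras*, Acta Math. **175** (1995), 75–121.

[QV] Y. Qu and B. Valkó, *On the pair correlation function of the Sine$_\beta$ process*, arXiv:2509.15446.

[RB] R. Rajaraman and J. S. Bell, *On solitons with half integral charge*, Phys. Lett. B **116** (1982), 151–154.

[Su] B. Sutherland, *Exact results for a quantum many-body problem in one dimension*, Phys. Rev. A **4** (1971), 2019–2021; **5** (1972), 1372–1376.
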